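\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Pr}{\operatorname{pr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A drift criterion for consistency of variational approximations\\ with unbounded Kullback--Leibler divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

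\begin{abstract}
A variational approximation to a consistent posterior is known to be consistent if its Kullback--Leibler divergence from the posterior stays bounded. We replace the divergence by the amount that it decreases under one step of a Markov kernel. On any metric space, a bounded decrease forces consistency if and only if the kernels satisfy a pointwise drift condition, and every consistent sequence at finite divergence from a consistent posterior is accounted for in this way. Near-minimisers can therefore be analysed however fast the optimal divergence grows. In dimension $p$, location-scale, mean-field and finite-mixture approximations inherit the consistency and the contraction rate of all posteriors with densities $\varphi_n^{-\beta}$, where $\varphi_n$ is convex and $\beta>p$. This includes all log-concave posteriors, and it fails at $\beta=p$. For log-concave posteriors we also show that the worst-case mean Mahalanobis error of a minimiser lies between $2p$ and $2p+1$, and we find the sharp condition for consistency in growing dimension. The results are applied to generalised linear models.
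\end{abstract}

\section{Introduction}

When a posterior $\mu_n$ cannot be computed, variational inference substitutes a member $\nu_n$ of a tractable family $\mathcal F_n$, chosen to make the Kullback--Leibler (KL) divergence $\KL(\nu_n\Vert\mu_n)$ nearly minimal \citep{blei2017}. The least one can ask of the substitute is that it converge to the Dirac mass at the true parameter $\theta_0$ whenever $\mu_n$ does. \citet[Thms.~2 and~3]{nguyen2026} prove this on any metric space, provided that $\limsup_n\KL(\nu_n\Vert\mu_n)<\infty$. For near-minimisers, this means that the gap
\[
m_n=\inf_{\nu\in\mathcal F_n}\KL(\nu\Vert\mu_n)
\]
stays bounded. They also point out that their condition is not necessary. We ask what the necessary and sufficient condition is, and when the gap can be ignored altogether.

The general results known to us all require the family to contain a good approximation. The argument of \citet{ray2022} tolerates a divergent gap, provided that it is negligible compared with the exponent of the posterior tail. The gap enters the rates of \citet{zhang2020} as an additive term, and \citet{alquier2020} and \citet{yang2020} impose related conditions for fractional posteriors. Finer limit theorems are tied to regular parametric models \citep{wang2019} or to particular models such as mixtures \citep{pham2026}. Guarantees that do not involve the gap have needed much more structure. \citet{margossian2025} and \citet{marks2026} use exact symmetries of the target. Closest to our Euclidean results, \citet{domke2020} shows that, for a $c$-strongly log-concave target on $\R^p$, the exact minimiser in an elliptical location-scale family has second moment at most $p/c$ about the mode. \citet{sheng2025} bound the tails of mean-field minimisers for smooth, strongly log-concave targets.

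Our starting point is that a near-minimiser cannot be improved much by any operation that keeps it in the family. We therefore study the decrement $\KL(\nu_n\Vert\mu_n)-\KL(\nu_nP_n\Vert\mu_n)$ produced by a Markov kernel $P_n$. If $P_n$ preserves $\mathcal F_n$, the decrement is at most the optimisation error, whatever the size of $m_n$. Kernels that ignore their starting point give back the consistency criteria of \citet{nguyen2026} and \citet{ray2022}. Kernels that shrink the space towards a point give results that are out of reach of those criteria.

Section~\ref{sec:metric} treats metric spaces. Theorem~\ref{thm:dual} computes the largest error that is compatible with a given decrement. The main result, Theorem~\ref{thm:main}, deduces a necessary and sufficient condition for consistency, and Theorem~\ref{thm:var} applies it to near-minimisers. Section~\ref{sec:shrink} removes the bound on the gap for the usual families on $\R^p$, under a convexity assumption that allows polynomial tails and requires no smoothness. Theorem~\ref{thm:convex} covers fixed dimension, Theorem~\ref{thm:dim} covers log-concave targets in growing dimension, and four examples show that both are sharp. Section~\ref{sec:glm} turns to generalised linear models.\\

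\noindent\textbf{Notations.} Throughout, $(\mathcal X,d)$ is a metric space with its Borel $\sigma$-field, and $\mu,\nu$ are probability measures on it. We write $\nu(f)=\int f\,\dd\nu$. For a Markov kernel $P$, we write $Pf(x)=\int f(y)P(x,\dd y)$ and $(\nu P)(f)=\nu(Pf)$. Put $d_0(x)=\min\{1,d(x,\theta_0)\}$. A sequence $(\nu_n)$ is \emph{consistent} if it converges weakly to $\delta_{\theta_0}$, or equivalently if $\nu_n(d_0)\to0$. A measure $\nu\in\mathcal F$ is an \emph{$\epsilon$-minimiser} for the target $\mu$ if
\[
\KL(\nu\Vert\mu)\le\inf_{\nu'\in\mathcal F}\KL(\nu'\Vert\mu)+\epsilon<\infty .
\]
\emph{Near-minimisers} are $\epsilon_n$-minimisers with $(\epsilon_n)$ bounded. Thus each $m_n$ is finite, but nothing is assumed about its growth. The open ball is $B(x,r)$, the law of $Z$ is $\mathcal L(Z)$, matrices carry the operator norm, and $0\cdot(-\infty)=0$. Sections~\ref{sec:metric} and~\ref{sec:shrink} are deterministic, and apply to random posteriors path by path.

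\section{Consistency in metric spaces through a drift condition}
\label{sec:metric}

We use three standard facts. The first is the data-processing inequality $\KL(\nu P\Vert\mu P)\le\KL(\nu\Vert\mu)$. The second is the Donsker--Varadhan formula
\begin{equation}\label{eq:DV}
\KL(\nu\Vert\mu)=\sup\{\nu(\phi)-\log\mu(e^\phi):\ \phi\text{ bounded and measurable}\}.
\end{equation}
The third is that a mixture $\nu=\sum_{j=1}^k\alpha_j\nu^j$ with positive coefficients satisfies
\begin{equation}\label{eq:mix}
\sum_j\alpha_j\KL(\nu^j\Vert\mu)=\KL(\nu\Vert\mu)+\sum_j\alpha_j\KL(\nu^j\Vert\nu),
\end{equation}
where the last sum lies in $[0,\log k]$.

\begin{definition}
Let $P$ be a Markov kernel on $\mathcal X$. The \emph{decrement} of $\nu$ is
\[
\Delta_P(\nu\Vert\mu)=\KL(\nu\Vert\mu)-\KL(\nu P\Vert\mu)\in[-\infty,\infty)
\]
if $\KL(\nu\Vert\mu)<\infty$, and $+\infty$ otherwise. A \emph{weight} for $(\mu,P)$ is a product-measurable function $w:\mathcal X^2\to[0,\infty)$ such that
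\[
\iint w(x,y)\ind_A(y)\,P(x,\dd y)\,\mu(\dd x)\le\mu(A)\qquad\text{for every Borel set }A .
\]
Its \emph{gain} is $G(x)=\int\log w(x,y)\,P(x,\dd y)$, which is defined in $[-\infty,\infty)$ for $\mu$-almost every $x$.
\end{definition}

A weight corrects a draw from $\mu$ for having been moved by $P$, as in the samplers of \citet{delmoral2006}. The next lemma says that gains account for all linear lower bounds on the decrement. The equivalence of (a) and (b) is a form of the entropic duality of \citet{ahlswede1976}, \citet{carlen2009} and \citet{liu2016}. That (c) implies (a) is in essence the auxiliary-variable bound used by \citet{salimans2015}. The main work is to construct a weight from (b).

\begin{lemma}\label{lem:dual}
For a bounded measurable $g:\mathcal X\to\R$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\nu(g)\le\Delta_P(\nu\Vert\mu)$ for every $\nu$.
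\item $\mu(e^{g+P\phi})\le\mu(e^\phi)$ for every bounded measurable $\phi$.
\item Some weight for $(\mu,P)$ has gain $G\ge g$, $\mu$-almost everywhere.
\end{enumerate}
Moreover, \textup{(c)} implies \textup{(a)} for every measurable $g$ that is bounded below.
\end{lemma}

\begin{proof}
Assume (a), and let $\nu$ have density proportional to $e^{g+P\phi}$ with respect to $\mu$. Then
\[
\log\mu(e^{g+P\phi})=\nu(g)+(\nu P)(\phi)-\KL(\nu\Vert\mu)\le(\nu P)(\phi)-\KL(\nu P\Vert\mu)\le\log\mu(e^\phi),
\]
which is (b). Conversely, (b) and \eqref{eq:DV} give $\nu(g)+(\nu P)(\phi)-\log\mu(e^\phi)\le\KL(\nu\Vert\mu)$ for every $\nu$, and the supremum over $\phi$ yields (a). Under (c), Jensen's inequality gives $e^{g(x)+P\phi(x)}\le\int w(x,y)e^{\phi(y)}P(x,\dd y)$ almost everywhere, and integration against $\mu$ yields (b). The last assertion follows by applying this to $\min(g,k)$ and letting $k\to\infty$.

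It remains to deduce (c) from (b). Put $J(\dd x,\dd y)=\mu(\dd x)P(x,\dd y)$ and $\rho=\mu+\mu P$. Let $\mathcal W$ be the set of measurable $w>0$ such that $\log w$ is bounded and $\int\log w(x,y)P(x,\dd y)\ge g(x)$ for all $x$. This set contains $w(x,y)=e^{g(x)}$, and it is convex because the logarithm is concave. For $w\in\mathcal W$, let $\bar w$ be the $\rho$-density of the second marginal of $wJ$. We claim that $\dd\mu/\dd\rho$ lies in the $L^1(\rho)$-closure of the convex set
\[
\mathcal C=\{\bar w+u:\ w\in\mathcal W,\ u\in L^1(\rho),\ u\ge0\}.
\]
If not, the Hahn--Banach theorem provides a bounded measurable $\psi$ with $\mu(\psi)<\inf_{f\in\mathcal C}\rho(\psi f)$. Since $u\ge0$ is arbitrary, $\psi\ge0$ $\rho$-almost everywhere, and we may take $\psi\ge0$ everywhere. For $s>0$, put $\phi=\log(\psi+s)$ and $w(x,y)=\exp\{g(x)+P\phi(x)-\phi(y)\}$. Then $w\in\mathcal W$, and (b) gives
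\[
\rho(\psi\bar w)=\int\psi(y)w(x,y)\,\dd J\le\mu(e^{g+P\phi})\le\mu(\psi)+s .
\]
For small $s$ this is a contradiction, which proves the claim.

Hence there are $w_k\in\mathcal W$ and $s_k\to0$ such that
\begin{equation}\label{eq:approx}
\int w_k(x,y)\ind_A(y)\,\dd J\le\mu(A)+s_k\qquad\text{for every Borel set }A .
\end{equation}
By the theorem of \citet{komlos1967}, a bounded sequence in $L^1(J)$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. These means lie in $\mathcal W$ and satisfy \eqref{eq:approx} with another null sequence. We may therefore assume that $w_k\to w$ $J$-almost everywhere, with $0\le w<\infty$. By Fatou's lemma, $w$ is a weight, and $\liminf_k\int w_k(x,y)P(x,\dd y)<\infty$ for $\mu$-almost every $x$. Fix such an $x$ for which also $w_k(x,\cdot)\to w(x,\cdot)$ $P(x,\cdot)$-almost everywhere. Along a subsequence depending on $x$, the integrals of $w_k(x,\cdot)$ are bounded, so the positive parts of $\log w_k(x,\cdot)$ are uniformly integrable. Vitali's theorem for the positive parts and Fatou's lemma for the negative parts now give $G(x)\ge g(x)$.
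\end{proof}

\subsection{An exact bound on level sets of the decrement}

\begin{theorem}\label{thm:dual}
Let $f:\mathcal X\to[0,1]$ be measurable and let $M>0$. Then
\[
\sup\{\nu(f):\ \Delta_P(\nu\Vert\mu)\le M\}=\min\,(a+bM),
\]
where the minimum is over all $a,b\ge0$ such that $f\le a+bG$, $\mu$-almost everywhere, for the gain $G$ of some weight for $(\mu,P)$.
\end{theorem}

\begin{proof}
Let $(a,b)$ be such a pair and let $\Delta_P(\nu\Vert\mu)\le M$. If $b=0$, then $\nu(f)\le a$ because $\nu\ll\mu$. If $b>0$, Lemma~\ref{lem:dual} with $g=(f-a)/b$ gives $\nu(f)\le a+bM$.

For the converse, let $\nu=\alpha_1\nu^1+\alpha_2\nu^2$ be a mixture of measures at finite divergence from $\mu$. Subtract \eqref{eq:mix} for $\nu P$ from \eqref{eq:mix} for $\nu$, and use $\KL(\nu^jP\Vert\nu P)\le\KL(\nu^j\Vert\nu)$. This gives
\[
\Delta_P(\nu\Vert\mu)\le\alpha_1\Delta_P(\nu^1\Vert\mu)+\alpha_2\Delta_P(\nu^2\Vert\mu).
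\]
Therefore $s(v)=\sup\{\nu(f):\Delta_P(\nu\Vert\mu)\le v\}$ is concave and nondecreasing on the interval $I$ of real $v$ for which the constraint can be met. Since $\Delta_P(\mu\Vert\mu)\le0$, we have $I\supseteq[0,\infty)$. So $s$ has a supporting line at $M$: there are $a\in\R$ and $b\ge0$ such that $s(v)\le a+bv$ on $I$, with equality at $M$. In particular $a\ge s(0)\ge0$, and
\[
\nu(f)\le a+bv\qquad\text{whenever }\Delta_P(\nu\Vert\mu)\le v\in\R .
\]
If $b>0$, then $g=(f-a)/b$ satisfies (a) of Lemma~\ref{lem:dual}, and (c) provides the required weight. If $b=0$, then taking $\nu=\mu(\cdot\mid A)$ for all $A$ of positive measure shows that $f\le a$ almost everywhere, and the weight $w=0$ suffices.
\end{proof}

\subsection{A necessary and sufficient condition for consistency}

Given targets $\mu_n$ and Markov kernels $P_n$, consider the following drift condition.
\begin{itemize}[leftmargin=1.2cm]
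\item[(D)] There are nonnegative numbers $a_n\to0$ and $b_n\to0$, and weights for $(\mu_n,P_n)$ with gains $G_n$, such that $d_0\le a_n+b_nG_n$, $\mu_n$-almost everywhere.
\end{itemize}
It asks that the gain be large away from $\theta_0$, and that any loss near $\theta_0$ be small in comparison. It does not involve the approximating measures.

\begin{theorem}\label{thm:main}
Let $(\mu_n)$ be probability measures on a metric space.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Kernels $(P_n)$ satisfy \textup{(D)} if and only if every sequence $(\nu_n)$ with
\begin{equation}\label{eq:bdd}
\limsup_{n\to\infty}\Delta_{P_n}(\nu_n\Vert\mu_n)<\infty
\end{equation}
is consistent.
\item Suppose that $(\mu_n)$ is consistent and that $\KL(\nu_n\Vert\mu_n)<\infty$ for each $n$. Then $(\nu_n)$ is consistent if and only if \eqref{eq:bdd} holds for some kernels satisfying \textup{(D)}.
\end{enumerate}
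\end{theorem}

\begin{proof}
(i) Let $s_n(M)$ be the common value in Theorem~\ref{thm:dual} for $(\mu_n,P_n)$ and $f=d_0$. Under (D), $s_n(M)\le a_n+b_nM\to0$ for each $M$, so \eqref{eq:bdd} implies consistency. Conversely, choose $\nu_n$ with decrement at most $1$ and $\nu_n(d_0)\ge s_n(1)-1/n$. If this sequence is consistent, then $s_n(1)\to0$. The minimising pairs in Theorem~\ref{thm:dual} satisfy $a_n+b_n=s_n(1)$, so (D) holds.

(ii) Sufficiency follows from (i). Suppose that $(\nu_n)$ is consistent, and put
\[
r_n=\{\mu_n(d_0)+\nu_n(d_0)+1/n\}^{1/2},\qquad L_n=-\log r_n,\qquad A_n=\{d_0>r_n\}.
\]
Then $L_n\to\infty$, and $\mu_n(A_n)+\nu_n(A_n)\le e^{-L_n}$ by Markov's inequality. Finitely many indices do not matter, since $(a_n,b_n)=(1,0)$ is always allowed. So fix $n$ with $L_n>0$ and drop it from the notation. With $h=\dd\nu/\dd\mu$, define
\[
u=\max(h,e^L),\qquad q=\frac{L\ind_A}{\log u}\in[0,1],\qquad P(x,\cdot)=\{1-q(x)\}\delta_x+q(x)\mu .
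\]

We first check (D). Let $\phi$ be bounded and normalised so that $\mu(e^\phi)=1$. Then $\mu(\phi)\le0$, so $L\ind_A+P\phi\le q\log u+(1-q)\phi$. By convexity of the exponential,
\[
\mu(e^{L\ind_A+P\phi})\le\mu(qu)+\mu(e^\phi)\le\mu(h)+e^L\mu(A)+1\le3 .
\]
Lemma~\ref{lem:dual} provides a gain $G\ge L\ind_A-\log3$. Hence $d_0\le r+\ind_A\le r+(\log3+G)/L$, which is (D).

We next bound the decrement. The density $h'$ of $\nu P$ is at least $(1-q)h$. The function $z(\log z)_+$ is nondecreasing, and $z\log z\ge-1/e$ for $z\ge0$. Therefore
\[
h'\log h'\ge(1-q)h\,[\log\{(1-q)h\}]_+-1/e\ge(1-q)h(\log h)_+-(h+1)/e .
\]
Integrating, and using $\KL(\nu\Vert\mu)\le\nu\{(\log h)_+\}<\infty$, we obtain
\[
\Delta_P(\nu\Vert\mu)\le\nu\{q(\log h)_+\}+2/e\le L\nu(A)+2/e\le3/e .\qedhere
\]
\end{proof}

The kernels in (ii) depend on $\nu_n$. Their role is to show that the criterion misses no consistent sequence of finite divergence. One such sequence is Example~3 of \citet{nguyen2026}, which the bounded-divergence condition does miss. In applications, the kernels are instead chosen to preserve the variational family.

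\subsection{Consequences for variational sequences}

\begin{theorem}\label{thm:var}
Assume \textup{(D)}, and let $\nu_n$ be an $\epsilon_n$-minimiser in $\mathcal F_n$ such that $\nu_nP_n\in\mathcal F_n$. Then
\[
\nu_n(d_0)\le a_n+b_n\epsilon_n .
\]
In particular, $(\nu_n)$ is consistent whenever $b_n\epsilon_n\to0$. If \textup{(D)} fails, there are families $\mathcal F_n$ and near-minimisers $\nu_n$ with $\nu_nP_n\in\mathcal F_n$ that are not consistent.
\end{theorem}

\begin{proof}
Since $\KL(\nu_nP_n\Vert\mu_n)\ge m_n$, the decrement of $\nu_n$ is at most $\epsilon_n$. Apply Theorem~\ref{thm:dual} and let $M\downarrow\epsilon_n$. If (D) fails, the proof of Theorem~\ref{thm:main}(i) gives an inconsistent sequence with decrements at most $1$. Each of its terms is a $1$-minimiser in $\mathcal F_n=\{\nu_n,\nu_nP_n\}$.
\end{proof}

The earlier criteria correspond to constant kernels.

\begin{example}\label{ex:const}
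Let $P_n(x,\cdot)=\nu_n^*$ for all $x$, where $k_n=\KL(\nu_n^*\Vert\mu_n)<\infty$. The decrement of $\nu$ is then $\KL(\nu\Vert\mu_n)-k_n$. Suppose that
\begin{equation}\label{eq:RS}
\frac{k_n+1}{-\log\mu_n(d_0>r)}\to0\qquad\text{for every }r>0 .
\end{equation}
For $r_n\to0$ slowly enough, there are finite $L_n$ with $(k_n+1)/L_n\to0$ and $\mu_n(d_0>r_n)\le e^{-L_n}$. By \eqref{eq:DV}, the function $g=L_n\ind_{\{d_0>r_n\}}-\log2-k_n$ satisfies (a) of Lemma~\ref{lem:dual}. So (D) holds with $a_n=r_n+(k_n+\log2)/L_n$ and $b_n=1/L_n$.

For $\nu_n^*=\mu_n$, condition \eqref{eq:RS} is consistency of $(\mu_n)$, and the sufficiency part of Theorem~\ref{thm:main}(i) becomes Theorem~2 of \citet{nguyen2026}. For near-minimisers $\nu_n^*\in\mathcal F_n$, Theorem~\ref{thm:var} gives their Theorem~3. It also covers the wider regime \eqref{eq:RS}, which is the one reached by the argument of \citet{ray2022}.
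\end{example}

\section{A shrinkage approach for removing the bound on the gap}
\label{sec:shrink}

We now take $\mathcal X=\R^p$ and use kernels that depend on their starting point. The propositions and theorems from here on are proved in Appendix~\ref{sec:proofs}.

\subsection{Setup}

For $c\in\R^p$ and $0<t<1$, let $T_{c,t}(x)=c+t(x-c)$. Call a family \emph{shrinkable} if it is closed under push-forward by every $T_{c,t}$. Examples are Gaussians with full, diagonal or scalar covariance, other location-scale families, product measures, finite mixtures of any of these, and normalising flows with a free affine output layer. For the deterministic kernel $T_{c,t}$ there is an explicit weight, and Lemma~\ref{lem:dual} takes the following form.

\begin{proposition}\label{prop:shrink}
Let $\mu$ have Lebesgue density $f$, and let $g$ be measurable and bounded below. Suppose that $f(T_{c,t}x)\ge e^{g(x)}f(x)$ whenever $f(x)>0$. Then every $\epsilon$-minimiser $\nu$ in a shrinkable family satisfies $\nu(g)\le p\log(1/t)+\epsilon$.
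\end{proposition}

\subsection{A sharp convexity threshold in fixed dimension}

For $\beta>0$, consider the following assumption.
\begin{itemize}[leftmargin=1.2cm]
\item[$(\mathrm B_\beta)$] There are a constant $C\ge1$ and convex functions $\varphi_n:\R^p\to(0,\infty]$ such that $\mu_n$ has a density $f_n$ with $C^{-1}\varphi_n^{-\beta}\le f_n\le\varphi_n^{-\beta}$.
\end{itemize}
For $C=1$ and $\beta\ge p$, these are the convex measures of \citet{borell1975}. Log-concave densities satisfy $(\mathrm B_\beta)$ for every $\beta$, and Student densities with $\tau$ degrees of freedom satisfy it for $\beta=p+\tau$. The assumption does not restrict the anisotropy of $\mu_n$, and it does not require a limiting shape.

\begin{theorem}\label{thm:convex}
Let $(\mu_n)$ be consistent and satisfy $(\mathrm B_\beta)$ for some $\beta>p$. Let $\nu_n$ be near-minimisers in shrinkable families $\mathcal F_n$. Then
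\begin{equation}\label{eq:escape}
\limsup_{n\to\infty}\nu_n\{B(\theta_0,r)^c\}\le p/\beta\qquad\text{for every }r>0 .
\end{equation}
Moreover, $(\nu_n)$ is consistent in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The densities $f_n$ are log-concave.
\item Every member of $\mathcal F_n$ has the form $\mathcal L(a+AZ)$, with $a\in\R^p$ and $A\in\R^{p\times p}$, for a fixed random vector $Z$ that has a Lebesgue density.
\item $\mathcal F_n$ consists of all product measures over some partition of the coordinates into blocks.
\item For a fixed $k$, $\mathcal F_n$ consists of all mixtures of at most $k$ members of a shrinkable family as in \textup{(ii)} or \textup{(iii)}.
\end{enumerate}
\end{theorem}

\begin{remark}
Contraction rates are inherited without loss in all four cases. Suppose that $\mu_n\{B(\theta_n,M_nr_n)\}\to1$ for every $M_n\to\infty$. The map $x\mapsto(x-\theta_n)/(M_nr_n)$ preserves divergences and all the structural assumptions, and it sends $(\mu_n)$ to a sequence converging to $\delta_0$. The theorem then gives $\nu_n\{B(\theta_n,M_nr_n)\}\to1$.
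\end{remark}

Example~\ref{ex:mass} shows that the constant in \eqref{eq:escape} is optimal. Example~\ref{ex:crit} shows that consistency fails at $\beta=p$, even for exact minimisers over all Gaussians. Both use the inequality of \citet{anderson1955}: if $Z$ has an even density with convex superlevel sets, then $\|a+Z\|$ is stochastically larger than $\|Z\|$ for every $a\in\R^p$.

\begin{example}\label{ex:mass}
Let $\beta>p$ and $f_n(x)\propto\max(1,n\|x\|)^{-\beta}$, so that $(\mu_n)$ is consistent at $0$. For large $n$, let the law of $Z_n$ be the mixture of the uniform laws on $B(0,1/n)$ and $B(0,1)$ for which $\Pr(n\|Z_n\|>1)=p/\beta$. Let $\mathcal F_n=\{\mathcal L(a+tZ_n):a\in\R^p,\,t>0\}$. Up to an additive constant, the divergence of $\mathcal L(a+tZ_n)$ from $\mu_n$ is
\[
-p\log t+\beta\,\E\{\log(n\|a+tZ_n\|)\}_+ .
\]
By Anderson's inequality and $(u+v)_+\ge u_++v\ind_{\{u>0\}}$, this is minimal at $(a,t)=(0,1)$. The mass that the minimiser puts outside $B(0,r)$ tends to $(1-r^p)p/\beta$ for $0<r<1$.
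\end{example}

\begin{example}\label{ex:crit}
Let $Z\sim\mathrm N(0,\mathbf I_p)$. For $n\ge3$, define $s_n<R_n$ by $\Pr(\|Z\|<s_n)=\Pr(\|Z\|>R_n)=1/n$, and let
\[
f_n(x)\propto\max(s_n,\|x\|,\|x\|^2/R_n)^{-p}.
\]
Then $(\mathrm B_p)$ holds. Since $s_n\asymp n^{-1/p}$ and $R_n\asymp(\log n)^{1/2}$, polar coordinates give, for fixed $r$ and large $n$,
\[
\mu_n\{B(0,r)^c\}=\frac{\log(R_n/r)+1/p}{\log(R_n/s_n)+2/p}\to0 .
\]
Nevertheless, $\mathrm N(0,\mathbf I_p)$ is a best Gaussian approximation to $\mu_n$ for every $n$. To see this, put $h(v)=\max(\log s_n,v,2v-\log R_n)$. This function is convex and nondecreasing, and $\E h'(\log\|Z\|)=1$. For positive definite $A$, the divergence of $\mathcal L(a+AZ)$ is a constant plus $p\,\E h(\log\|a+AZ\|)-\log\det A$. The direction $U=Z/\|Z\|$ is independent of $\|Z\|$, so Anderson's inequality and convexity give
\[
\E h(\log\|a+AZ\|)\ge\E h(\log\|Z\|+\log\|AU\|)\ge\E h(\log\|Z\|)+\E\log\|AU\| .
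\]
If $A$ has eigenvalues $\sigma_j$, then $\log\sum_j\sigma_j^2U_j^2\ge\sum_jU_j^2\log\sigma_j^2$, and hence $p\,\E\log\|AU\|\ge\log\det A$. The minimum is therefore attained at $(a,A)=(0,\mathbf I_p)$.
\end{example}

\subsection{A sharp bound for log-concave targets in growing dimension}

For log-concave targets there is a finite-sample bound that depends only on the dimension and the optimisation error.

\begin{theorem}\label{thm:dim}
Let $\mu$ have a log-concave density on $\R^p$, with mean $\bar\theta$ and covariance $\Sigma$. Every $\epsilon$-minimiser $\nu$ in a shrinkable family satisfies
\begin{equation}\label{eq:dim}
\int\|\Sigma^{-1/2}(x-\bar\theta)\|\,\nu(\dd x)\le2p+1+(2p\epsilon)^{1/2}+\epsilon .
\end{equation}
Consequently, let $\mu_n$ be such targets on $\R^{p_n}$, with $\mu_n\{B(\theta_{0,n},r)\}\to1$ for every $r>0$. Then $\epsilon_n$-minimisers in shrinkable families have the same property, provided that
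\begin{equation}\label{eq:thresh}
(p_n+\epsilon_n)\|\Sigma_n\|^{1/2}\to0 .
\end{equation}
\end{theorem}

By Example~\ref{ex:2p}, the term $2p+1$ in \eqref{eq:dim} cannot be lowered below $2p$ in any dimension. By Example~\ref{ex:mf}, the limit in \eqref{eq:thresh} cannot be replaced by any positive number, even for exact mean-field minimisers.

\begin{example}\label{ex:2p}
Let $S\subset\R^{p-1}$ be a regular simplex whose uniform law is centred with identity covariance; for $p=1$ it is a point. Its vertices have norm $(p^2-1)^{1/2}$. Let $\mu$ be the product of this law and the standard exponential law. Then $\bar\theta=(0,1)$ and $\Sigma=\mathbf I_p$, and $\|(v,0)-\bar\theta\|=p$ for a vertex $v$ of $S$.

For small $\delta>0$, let $X$ be uniform on the part of $S\times[0,\infty)$ within distance $\delta$ of $(v,0)$ with probability $1-\delta$, and uniform on $S\times[R,R+1]$ otherwise. Choose $R$ so that $\E X_p=p$. If $\mathcal L(a+tX)$ has finite divergence from $\mu$, where $t>0$, then $a_p\ge0$, and this divergence exceeds that of $\mathcal L(X)$ by $a_p+p(t-1-\log t)\ge0$. So $\mathcal L(X)$ is an exact minimiser in its location-scale family. Yet
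\[
\E\|X-\bar\theta\|\ge(1-\delta)(p-\delta)+p-2\delta,
\]
and the right-hand side tends to $2p$ as $\delta\to0$.
\end{example}

\begin{example}\label{ex:mf}
Let $k=p-1\ge3$, and let $\mu$ be uniform on the convex body
\[
K=\{(s,x)\in[0,1]\times\R^k:\ |x_1+\dots+x_k|\le s,\ \ |x_j|\le1-s\text{ for }2\le j\le k\}.
\]
The section at $s$ has volume $2^ks(1-s)^{k-1}$. So $s$ has the $\mathrm{Beta}(2,k)$ law, whose mean tends to $0$ and whose variance is asymptotic to $2/p^2$.

Consider a product measure at finite divergence from $\mu$. The convex hull of its support is an axis-parallel box $Q\subseteq K$. Its divergence is at least $\log(\mathrm{vol}\,K/\mathrm{vol}\,Q)$, with equality exactly for the uniform law on $Q$. The mean-field minimisers are thus the uniform laws on the boxes of largest volume in $K$, which exist by compactness. If the first side of a box in $K$ is $[a,b]$, then its other sides have total length at most $2a$, so its volume is at most $(2a/k)^k$. On the other hand, with $a_0=1-2/k$, the box $[a_0,1-1/k]\times[-a_0/k,a_0/k]^k$ lies in $K$ and has volume $k^{-1}(2a_0/k)^k$. Every largest box therefore has $a\ge a_0k^{-1/k}$, and this bound tends to $1$.

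Now multiply $x$ by $k^{-3}$. This preserves the mean-field family and makes $\|x\|\le2k^{-2}$ on the support. As $p\to\infty$, the targets concentrate at the origin and $p\|\Sigma\|^{1/2}\to\sqrt2$, while all the mean-field minimisers concentrate at $(1,0,\dots,0)$. A fixed dilation replaces $\sqrt2$ by any positive number.
\end{example}

\section{Application to generalised linear models with arbitrary designs}
\label{sec:glm}

Let $(Y_i,W_i)\in\R\times\R^p$ be the observations, let $\eta_n>0$, and let $\Psi:\R\to\R$ be twice continuously differentiable with $\Psi''>0$. Consider the generalised posterior
\[
\mu_n(\dd\theta)\propto e^{-V_n(\theta)}\pi(\theta)\,\dd\theta,\qquad V_n(\theta)=\eta_n\sum_{i=1}^n\{\Psi(\theta^\top W_i)-Y_i\theta^\top W_i\}.
\]
Assume that the prior density satisfies, for some $C\ge0$,
\begin{equation}\label{eq:prior}
\pi\{(\theta+\theta_0)/2\}\ge e^{-C(1+\|\theta-\theta_0\|)}\pi(\theta)\qquad\text{for all }\theta\in\R^p .
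\end{equation}
This holds if $\log\pi$ is Lipschitz, as for Laplace and Student priors. It also holds if $\pi$ is log-concave with $\pi(\theta_0)>0$, because the left-hand side is then at least $\{\pi(\theta_0)/\sup\pi\}^{1/2}\pi(\theta)$. Fix $K>0$, and put
\[
S_n=\eta_n\sum_{i=1}^nW_iW_i^\top\ind_{\{\|W_i\|\le K\}},\qquad\kappa=\min\{\Psi''(u):|u|\le K(\|\theta_0\|+1)\}.
\]
Let $\lambda_n$ be the smallest eigenvalue of $S_n$. When $\lambda_n>0$, let $\rho_n=p^{1/2}+\|S_n^{-1/2}\nabla V_n(\theta_0)\|$.

\begin{theorem}\label{thm:glm}
If $\lambda_n>0$ and $\lambda_n^{1/2}\ge4\max(\rho_n/\kappa,C)$, then $\mu_n$ is proper, and every $\epsilon_n$-minimiser $\nu_n$ in a shrinkable family satisfies
\begin{equation}\label{eq:glm}
\int\|S_n^{1/2}(\theta-\theta_0)\|\,\nu_n(\dd\theta)\le\frac{4\rho_n}{\kappa}+\frac{4(p+C+\epsilon_n)}{\rho_n}.
\end{equation}
For fixed $p$ and bounded $(\epsilon_n)$, this has the following consequences.
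\begin{enumerate}[label=\textup{(\roman*)}]
\item Let the $W_i$ be deterministic with $\|W_i\|\le K$. Let the $Y_i$ be independent, with means $\Psi'(\theta_0^\top W_i)$ and bounded variances. If $(\eta_n)$ is bounded and $\lambda_n\to\infty$, then the left-hand side of \eqref{eq:glm} is bounded in probability. In particular, $\nu_n$ contracts at rate $\lambda_n^{-1/2}$.
\item Let the $(Y_i,W_i)$ be i.i.d.\ with $\E[W_1\{\Psi'(\theta_0^\top W_1)-Y_1\}]=0$, and suppose that $W_1$ is not concentrated on a proper linear subspace. If $n\eta_n\to\infty$, then $\int\|\theta-\theta_0\|\,\nu_n(\dd\theta)\to0$ almost surely.
\end{enumerate}
\end{theorem}

For $\eta_n=1$, the design condition in (i) is the classical one for maximum likelihood with bounded covariates \citep{fahrmeir1985}. Part (ii) may be compared with Theorem~5 of \citet{nguyen2026}. That result uses a different condition on the prior, namely a bounded Hessian of $\log\pi$. It also needs a global envelope for the Hessian of the loss, which excludes Poisson regression, as well as third derivatives and a positive limit for $\eta_n$. None of these three is needed here. The last example shows that (i) cannot be obtained by bounding the gap.

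\begin{example}
Take $\Psi(u)=u^2/2$, $\eta_n=1$, a standard Gaussian prior on $\R^2$, and $W_i=(1,1+\delta_i)^\top$ with $\delta_i=\{(i+1)\log(i+1)\}^{-1/2}$. Let $K=3$. Then
\[
\det S_n=n\sum_{i\le n}\delta_i^2-\Big(\sum_{i\le n}\delta_i\Big)^2\sim n\log\log n,\qquad\operatorname{tr}S_n\sim2n .
\]
So $\lambda_n\sim\frac12\log\log n$, and the design condition in (i) holds. The posterior is Gaussian with precision $Q=\mathbf I_2+S_n$, and the gap of the diagonal Gaussian family is
\[
m_n=\tfrac12\log(Q_{11}Q_{22}/\det Q)\sim\tfrac12\log n .
\]
The posterior variance in one direction is $(1+\lambda_n)^{-1}$, so $-\log\mu_n\{B(\theta_0,r)^c\}=O(\log\log n)$ for all data. Thus the gap is unbounded, and the ratio in \eqref{eq:RS} tends to infinity for every choice of $\nu_n^*$ in the family and every $r\in(0,1)$.
\end{example}

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
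Write $T=T_{c,t}$ and $P(x,\cdot)=\delta_{Tx}$. Let $w(x,y)=t^pf(y)/f(x)$ if $f(x)>0$, and $w(x,y)=0$ otherwise. By a change of variables,
\[
\int w(x,Tx)\ind_A(Tx)f(x)\,\dd x\le\int t^pf(Tx)\ind_A(Tx)\,\dd x=\mu(A),
\]
so $w$ is a weight. Its gain is at least $g-p\log(1/t)$, $\mu$-almost everywhere. Since $\nu P$ belongs to the family, $\Delta_P(\nu\Vert\mu)\le\epsilon$. The last assertion of Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We first show that $\iota_n=\inf\varphi_n$ is positive. For fixed $n$ and some finite $K$, the convex set $E=\{\varphi_n\le K\}$ has positive volume. If $\varphi_n(x)=s<1$, then $\varphi_n\le s(1+K)$ on $(1-s)x+sE$. Integrating $f_n$ over this set gives
\[
1\ge C^{-1}s^{p-\beta}(1+K)^{-\beta}\,\mathrm{vol}\,E .
\]
As $\beta>p$, this bounds $s$ away from zero.

Next, fix $r>0$. We claim that
\begin{equation}\label{eq:sep}
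K_n=\inf\{\varphi_n(x)/\iota_n:\ \|x-\theta_0\|\ge r\}\to\infty .
\end{equation}
Suppose that $\|x-\theta_0\|\ge r$ and $\varphi_n(x)\le K\iota_n$, with $K\ge1$. By convexity, $\varphi_n\{(x+y)/2\}\le K\varphi_n(y)$ for all $y$, and so $f_n\{(x+y)/2\}\ge C^{-1}K^{-\beta}f_n(y)$. The ball $B=B(\theta_0,r/3)$ is disjoint from $(x+B)/2$. Hence
\[
\mu_n(B^c)\ge2^{-p}C^{-1}K^{-\beta}\mu_n(B).
\]
For fixed $K$, consistency of $(\mu_n)$ rules this out for all large $n$, which proves \eqref{eq:sep}.

Choose $c_n$ with $\varphi_n(c_n)\le2\iota_n$, and fix $t\in(0,1)$. Then $\varphi_n(T_{c_n,t}x)\le2\iota_n+t\varphi_n(x)$. The right-hand side is at most $3\varphi_n(x)$ for all $x$. Once $K_n\ge1/t$, it is at most $3t\varphi_n(x)$ for $x\notin B(\theta_0,r)$. Proposition~\ref{prop:shrink} therefore applies with $g=\beta\log(1/t)\ind_{B(\theta_0,r)^c}-\log(3^\beta C)$, and gives
\[
\nu_n\{B(\theta_0,r)^c\}\le\frac p\beta+\frac{\log(3^\beta C)+\epsilon_n}{\beta\log(1/t)} .
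\]
Letting $n\to\infty$ and then $t\to0$ proves \eqref{eq:escape}.

(i) The function $f_n^{-1/\beta}$ is convex for every $\beta>0$, so we may let $\beta\to\infty$ in \eqref{eq:escape}.

(ii) Put $\gamma=(1-p/\beta)/2$. There is $\delta>0$ such that every slab $\{z:|u^\top z-s|\le\delta\}$, with $\|u\|=1$ and $s\in\R$, has probability less than $\gamma$ under $\mathcal L(Z)$. Indeed, some ball has probability above $1-\gamma/2$, its intersections with these slabs have volume $O(\delta)$ uniformly, and $\mathcal L(Z)$ is absolutely continuous. Write $\nu_n=\mathcal L(\xi_n+A_nZ)$, where $A_n\ne0$ because $\nu_n\ll\mu_n$. By \eqref{eq:escape}, the set $\{z:\xi_n+A_nz\in B(\theta_0,r)\}$ has probability at least $\gamma$ for large $n$. It lies in a slab of half-width $r/\|A_n\|$, so $\|A_n\|\le r/\delta$. Since $r$ is arbitrary, $A_n\to0$. Thus $A_nZ\to0$ in probability, and \eqref{eq:escape} forces $\xi_n\to\theta_0$.

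The remaining cases use the following observation. Suppose that an $\epsilon$-minimiser in $\mathcal F_n$ is a mixture $\sum_{j\le k}\alpha_j\nu^j$ of members of $\mathcal F_n$, with all $\alpha_j>0$. By \eqref{eq:mix},
\[
\sum_j\alpha_j\{\KL(\nu^j\Vert\mu_n)-m_n\}\le\epsilon+\log k .
\]
Every term is nonnegative, so $\nu^j$ is an $(\epsilon+\log k)/\alpha_j$-minimiser.

(iii) If $(\nu_n)$ is not consistent, there are a coordinate $j$ and numbers $r,\gamma>0$ such that $A=\{x:|x_j-\theta_{0j}|\ge r\}$ satisfies $\nu_n(A)\ge\gamma$ along a subsequence. Conditioning on $A$, or on $A^c$ when it has positive mass, preserves the product form. By the observation, the measures $\nu_n(\cdot\mid A)$ are near-minimisers along this subsequence. They give no mass to $B(\theta_0,r)$, which contradicts \eqref{eq:escape}.

(iv) Suppose that $\nu_n\{B(\theta_0,r)^c\}\ge\gamma>0$ along a subsequence. For each such $n$, some component has coefficient at least $\gamma/k$ and gives mass at least $\gamma/k$ to $B(\theta_0,r)^c$. These components are near-minimisers in $\mathcal F_n$, and hence in the smaller family from which they are drawn. This contradicts (ii) or (iii).
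\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Invertible affine maps preserve divergences and send shrinkable families to shrinkable families. So assume that $\bar\theta=0$ and $\Sigma=\mathbf I_p$. The density $f$ is bounded, by the first step of the previous proof. Put $V=\log(\sup f/f)$, a convex function with infimum $0$.

We first show that
\begin{equation}\label{eq:radius}
\|x\|\le V(x)+p+1\qquad\text{for all }x\in\R^p .
\end{equation}
For uniform laws on convex bodies this is the radius bound of \citet{kannan1995}. Let $x\ne0$ have $V(x)<\infty$, and put $\psi(z)=(1+x^\top z/\|x\|)^2$, so that $\mu(\psi)=2$. For $0\le s<1$, convexity and $V\ge0$ give $f\{(1-s)y+sx\}\ge e^{-sV(x)}f(y)$. Substituting $z=(1-s)y+sx$ in the integral $\mu(\psi)$, we find
\[
2\ge(1-s)^pe^{-sV(x)}\int\psi\{(1-s)y+sx\}f(y)\,\dd y=(1-s)^pe^{-sV(x)}\{(1+s\|x\|)^2+(1-s)^2\}.
\]
Equality holds at $s=0$, so the derivative of the right-hand side at $0$ is nonpositive. This derivative is $2\{\|x\|-V(x)-p-1\}$, which proves \eqref{eq:radius}.

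We next bound $v=\nu(V)$. If $V(c)<\infty$, then $V(T_{c,t}x)\le V(c)+tV(x)$, so Proposition~\ref{prop:shrink} applies with $g=(1-t)V-V(c)$. Letting $V(c)\to0$ gives
\[
(1-t)v\le p\log(1/t)+\epsilon\qquad\text{for all }0<t<1 .
\]
In particular $v<\infty$. If $z=v/p-1$ is positive, the choice $t=p/v$ yields $z-\log(1+z)\le\epsilon/p$. Put $y=(2\epsilon/p)^{1/2}$. The function $z-\log(1+z)$ is strictly increasing on $[0,\infty)$, and its value at $y+y^2/2$ is at least $y^2/2$ because $1+y+y^2/2\le e^y$. Hence $z\le y+y^2/2$. In all cases, then, $v\le p+(2p\epsilon)^{1/2}+\epsilon$. Integrating \eqref{eq:radius} against $\nu$ gives \eqref{eq:dim}.

Under \eqref{eq:thresh}, the bound \eqref{eq:dim} gives $\int\|x-\bar\theta_n\|\,\nu_n(\dd x)\to0$. Also $\operatorname{tr}\Sigma_n\le p_n\|\Sigma_n\|\to0$, so $\mu_n$ concentrates around $\bar\theta_n$ as well as around $\theta_{0,n}$. Thus $\|\bar\theta_n-\theta_{0,n}\|\to0$, and the last assertion follows from Markov's inequality.
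\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
Put $U(h)=V_n(\theta_0+h)-V_n(\theta_0)$ and $|h|_n=\|S_n^{1/2}h\|$, so that $|h|_n\ge\lambda_n^{1/2}\|h\|$. The function $U$ is convex, $U(0)=0$, and $\nabla^2U\succeq\kappa S_n$ on $\{\|h\|\le1\}$. Let $R=4\rho_n/\kappa$, which is at most $\lambda_n^{1/2}$. For $|h|_n\le R$ we have $\|h\|\le1$, and Taylor's formula gives
\[
U(h)\ge-\rho_n|h|_n+\frac\kappa2|h|_n^2\ge\rho_n|h|_n-\frac{2\rho_n^2}\kappa .
\]
When $|h|_n=R$, the first inequality reads $U(h)\ge\rho_n|h|_n$, and convexity extends this to $|h|_n\ge R$. Hence $U(h)\ge\rho_n|h|_n-2\rho_n^2/\kappa$ for all $h$. In particular $V_n$ is bounded below, and $\mu_n$ is proper.

Let $f_n$ be its density. By \eqref{eq:prior} and $U(h/2)\le U(h)/2$, wherever $f_n(\theta_0+h)>0$ we have
\[
\log\frac{f_n(\theta_0+h/2)}{f_n(\theta_0+h)}\ge\frac{U(h)}2-C-C\|h\|\ge\frac{\rho_n}4|h|_n-\frac{\rho_n^2}\kappa-C .
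\]
The last step uses $C\|h\|\le|h|_n/4$ and $\rho_n\ge1$. Proposition~\ref{prop:shrink} with $c=\theta_0$ and $t=1/2$ gives \eqref{eq:glm}, since $\log2<1$.

(i) If the variances are at most $\sigma^2$, then
\[
\E\|S_n^{-1/2}\nabla V_n(\theta_0)\|^2\le\sigma^2\eta_n^2\sum_{i=1}^nW_i^\top S_n^{-1}W_i=\sigma^2\eta_np .
\]
So $\rho_n$ is bounded in probability. The condition on $\lambda_n$ therefore holds with probability tending to one, and \eqref{eq:glm} gives the claim.

(ii) The null spaces of the matrices $\E[W_1W_1^\top\ind_{\{\|W_1\|\le K\}}]$ decrease with $K$ and have trivial intersection. We may thus choose $K$ so that this matrix is positive definite. By the strong law of large numbers, almost surely, $\lambda_n/(n\eta_n)$ has a positive limit and $\nabla V_n(\theta_0)/(n\eta_n)\to0$. Hence $\lambda_n\to\infty$ and
\[
\rho_n/\lambda_n^{1/2}\le(p/\lambda_n)^{1/2}+\|\nabla V_n(\theta_0)\|/\lambda_n\to0 .
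\]
So \eqref{eq:glm} holds for all large $n$, and dividing it by $\lambda_n^{1/2}$ completes the proof.
\end{proof}

\end{document}
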